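# Noiseless Database Privacy for a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy lets a curator publish exact answers and relies on the randomness of the data to protect each entry. Bhaskar, Bhowmick, Goyal, Laxman and Thakurta showed that a static database of $n$ Gaussian entries supports $n^{1/5}$ linear queries, with constant $\epsilon$ and negligible $\delta$.

We raise this number to $n/(\log n)^{1+o(1)}$ and remove the Gaussian assumption. Our bounds cover almost every system of subset counts on a Boolean database, marginal tables of independent attributes, and linear queries of small leverage on any data with an absolutely continuous part. For linear queries on bounded data, the value of $\epsilon$ is optimal up to a factor $\log\log(1/\delta)$, and up to a constant when $\epsilon\le 1/\log n$. The proof uses no normal approximation. It reduces privacy to a regression problem in the Fourier domain.

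## 1 Introduction

Differential privacy [DMNS06] protects individuals by perturbing the answers. Bhaskar *et al.* [BBGLT11] proposed *noiseless privacy* for applications that need exact answers. Their main results on real queries, numbered as in the full version of June 2012, are these.

- One sum of independent entries with smooth densities and bounded third moments is $(O(n^{-1/6}\log n),O(n^{-1/2}))$-private (Theorems 7 and 8).
- Up to $n^{1/5}$ diagonally dominant linear queries on Gaussian entries are $(\epsilon,\mathrm{negl}(n))$-private (Theorems 10 and 11).

Their general composition theorem needs fresh entries for every query, which many applications cannot supply.

**Published tables:** A statistics office collects $d$ binary attributes from each of $n$ people and prints all two-way tables exactly. That is about $d^2/2$ queries on the same records, and the data are far from Gaussian.

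This leads to our question: *how many exact answers can one database give before some individual loses privacy?*

**Our Results.** Put $L=\log(n/\delta)$. The answer is governed by the *leverage* $h$, the largest squared effect of one entry, measured against the covariance of the answers. A system of $m$ independent queries has $h\ge m/n$, and well-spread systems have $h=O(m/n)$. We prove $(\epsilon,\delta)$-privacy for every entry when

$$h\le \frac{c\,\epsilon^2}{L\log^2L},\qquad\text{or when}\qquad h\le\frac{c\,\epsilon^2}{L}\ \text{ and }\ \epsilon\le\frac1{\log n}.$$

This holds in two settings.

- *Integer queries* (Theorem 1). The queries are sums of arbitrary bounded integer functions of the entries, subject to an aperiodicity condition. We verify the condition for random subset counts and for marginals of fixed order (Corollaries 1 and 2).
- *Real queries* (Theorem 2). The queries are linear, and leverage is the only condition on them. The entries need an absolutely continuous part, but no smoothness or moments.

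Theorem 3 shows that $h=O(\epsilon^2/L)$ is necessary for every system of linear queries on bounded entries when $\delta\le1/n$. So for constant $\epsilon$ and negligible $\delta$, a Boolean database can answer $n/\log^{1+\eta}n$ subset counts for any fixed $\eta>0$, and cannot answer $\Omega(n/\log n)$ linearly independent ones. This is close to the order $n/\log n$ at which random subset counts determine the whole database [ER63].

**Techniques.** We show that an accurate estimator for a dual regression problem makes the law of the answers nearly band-limited in each direction. A band-limited density can vanish, so this alone is not privacy. We then prove that the convolution of two such densities changes slowly in the multiplicative sense, up to an exponentially small mass.

**Future Work.** We do not know whether the factor $\log^2L$ is needed for $\epsilon>1/\log n$. Our entries are independent, our queries are fixed in advance, and our constants are not optimized.

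**Related Works.** The closest results concern Gaussian or wide discrete Gaussian data. We know of no earlier bound that protects every entry of a Boolean database, with negligible $\delta$, under nearly $n$ overlapping exact counts. Section 6 gives a comparison and credits the ideas we borrow.

## 2 The privacy notion

The database $T=\langle t_1,\dots,t_n\rangle$ has independent entries from a domain $\mathcal D$. We take $n\ge16$ and $\epsilon,\delta\in(0,1]$. Logarithms are natural, and $L=\log(n/\delta)$ unless stated otherwise. Positive constants $c,C$ depend only on parameters declared fixed. We write $\|\mu\|$ for the total variation norm of a measure, and inequalities between measures are setwise.

Given a query vector $f$ and an index $\ell$, let $P_a$ be the law of $f(T)$ when $t_\ell$ is set to $a$.

**Definition 1** ($(\epsilon,\delta)$-NP)**.** *The query $f$ is $(\epsilon,\delta)$-NP if $P_a(\mathcal O)\le e^\epsilon P_{a'}(\mathcal O)+\delta$ for all $\ell,a,a'$ and all measurable $\mathcal O$.*

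Later work generally uses an additive $\delta$ of this kind, as in [BR25]. The original Definition 4 of [BBGLT11] asks for a single exceptional set.

**Definition 2** (Uniform NP)**.** *The query $f$ is uniformly $(\epsilon,\delta)$-NP if there are sets $S_1,S_2$ such that $\Pr[f(T)\in S_1]+\Pr[t_j\in S_2]\le\delta$ for all $j$, and $P_a\le e^\epsilon P_{a'}$ off $S_1$ for all $\ell$ and all $a,a'\notin S_2$.*

**Lemma 1.** *Suppose a family of probability measures satisfies $P_a\le e^\epsilon P_{a'}+\omega$ for all $a,a'$ and one positive measure $\omega$. Then there is a set $S$ such that, for all $a,a'$, $P_a(S)\le30\|\omega\|/\epsilon$ and $P_a\le e^{2\epsilon}P_{a'}$ off $S$.*

*Proof.* Fix $a_0$ and let $S$ be the positive set of $\omega-\frac\epsilon{10}P_{a_0}$. On $S$ we have $P_a\le(10e/\epsilon+1)\omega$. Off $S$ we have $\omega\le\frac\epsilon{10}(eP_{a'}+\omega)$. Hence $\omega\le\epsilon P_{a'}$ there, and $P_a\le(e^\epsilon+\epsilon)P_{a'}$. □

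If $|\mathcal D|=q$, take $\omega=\sum_{a,a'}(P_a-e^\epsilon P_{a'})_+$ and a union over $\ell$. This shows that $(\epsilon,\delta)$-NP implies uniform $(2\epsilon,30nq^2\delta/\epsilon)$-NP.

**Auxiliary information.** All our queries have the form $\sum_jg_j(t_j)$. If the entries in a given index set are leaked, the adversary can subtract their terms. Our theorems then protect the other entries, provided the hypotheses hold with the leaked $g_j$ replaced by $0$.

## 3 Smoothness of the answers

Let $\mathbb G$ be $\mathbb R$ or $\mathbb Z$, with Lebesgue or counting measure. Its dual $\widehat{\mathbb G}$ is $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$, with measure $dz/2\pi$. Correspondingly, $|y|_{\mathbb G}$ denotes $|y|$ or $\operatorname{dist}(y,2\pi\mathbb Z)$. Fourier transforms use the kernel $e^{i\langle\theta,y\rangle}$.

We write $\tau_u$ for translation by $u$, and $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance. Recall that $H^2$ is jointly convex and does not increase under measurable maps.

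A positive measure $\nu$ on $\mathbb G^m$ of mass at most $1$ is *$\Omega$-band-limited along $u$* if $\hat\nu(\theta)=0$ whenever $|\langle\theta,u\rangle|_{\mathbb G}>\Omega$. Mixtures and translations preserve this property.

Let $X_1,\dots,X_n\in\mathbb G^m$ be independent. Let $\mu_J$ be the law of $\sum_{j\in J}X_j$, and put $\mu_{-\ell}=\mu_{[n]\setminus\{\ell\}}$. Fix a norm $\|\cdot\|_*$ on $\mathbb R^m$ and a constant $K$.

**Definition 3** ($(k,x)$-smooth)**.** *Let $J$ contain each index independently with probability $1/k$. The family $(X_j)$ is $(k,x)$-smooth if, for every nonzero $u\in\mathbb G^m$,*

$$\mathbb E_JH^2(\mu_J,\tau_u\mu_J)\le K(k\|u\|_*^2+e^{-2x})\qquad\text{and}\qquad\mathbb E_J\inf_\nu\|\mu_J-\nu\|\le Ke^{-x},$$

*where $\nu$ ranges over the measures that are $K\sqrt{kx}\,\|u\|_*$-band-limited along $u$.*

### 3.1 From smoothness to privacy

**Lemma 2.** *Let $\nu_1,\nu_2$ be $\Omega$-band-limited along $u\ne0$, with $0<\Omega\le1/2$, and let $\nu=\nu_1*\nu_2$. For every $x\ge2$ there is a positive measure $\sigma_0$ of mass at most $e^{-x}$ such that*

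$$(1-C\Omega|s|\log x)\,\nu\le\tau_{su}\nu+\sigma_0\qquad\text{for all }s\in\mathbb G.$$

*Proof.* Disintegrate $\nu_i$ along the cosets of $\mathbb Gu$. By Fourier uniqueness on $\mathbb G^m/\mathbb Gu$, almost every conditional law has vanishing Fourier transform at any fixed frequency outside $[-\Omega,\Omega]$. By continuity, this holds at all such frequencies at once.

It therefore suffices to treat two probability densities $f_1,f_2$ on $\mathbb G$ with spectrum in $[-\Omega,\Omega]$, and then mix over pairs of cosets. Fourier inversion extends them to entire functions. Put $F=f_1*f_2$.

*Step 1: a maximal inequality.* Let $G\in L^1(\mathbb G)$ have spectrum in $[-2\Omega,2\Omega]$. Let $G_r^*(y)$ be the maximum of $|G|$ on the complex disc $|z-y|\le r$.

Take a smooth cutoff $\chi$ equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. On $\mathbb G$, differentiating $G$ is convolution with the kernel whose transform is $-i\theta\chi(\theta/\Omega)$. This kernel is $\Omega^2K_0(\Omega y)$ for a fixed Schwartz function $K_0$, so its $L^1(\mathbb G)$ norm is at most $C_0\Omega$. Iterating and summing the Taylor series gives

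$$\int G_r^*\le e^{C_0\Omega r}\int|G|.\tag{1}$$

*Step 2: a pointwise bound.* Put $\rho=x/\Omega$ and $C_1=2C_0+1$. Call $y\in\mathbb G$ *regular* if $(f_1)^*_{2\rho}(y)\le e^{C_1x}f_1(y)$. By (1), the irregular points have $f_1$-mass at most $e^{-x}$.

For regular $y$ write $f_1=QR$, where $Q$ is the monic polynomial whose roots are the zeros $\zeta$ of $f_1$ with $|\zeta-y|\le\rho$. On $|z-y|=2\rho$ we have $|Q(z)|\ge|Q(y)|$. So $|R(z)/R(y)|\le e^{C_1x}$ on and inside that circle.

The function $C_1x-\log|R(z)/R(y)|$ is thus nonnegative and harmonic in $|z-y|<\rho$. Harnack's inequality gives $|R(y+s)/R(y)|\ge e^{-4C_1\Omega|s|}$ for $|s|\le\rho/2$. Consequently, for $s\in\mathbb G$,

$$f_1(y+s)\ge f_1(y)\Big(1-4C_1\Omega|s|-|s|\sum_{|\zeta-y|\le\rho}\frac1{|\zeta-y|}\Big).\tag{2}$$

For $|s|>\rho/2$ the right side is negative, so (2) holds for all $s$.

*Step 3: averaging over the zeros.* Fix $y_0\in\mathbb G$ and put $G(z)=f_1(z)f_2(y_0-z)$. Then $G\ge0$ on $\mathbb G$, $\int G=F(y_0)$, and (1) applies. The zeros of $f_1$ are among those of $G$. Summing over the zeros of $G$, we claim

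$$\int_{G>0} G(y)\sum_{|\zeta-y|\le\rho}\frac{1}{|\zeta-y|}\,dy\le C\Omega\log x\cdot F(y_0).\tag{3}$$

Let $N_y(r)$ count the zeros within distance $r$ of $y$. Jensen's formula gives $N_y(r)\le\log(G^*_{er}(y)/G(y))$. By concavity of the logarithm and (1),

$$\int G(y)N_y(r)\,dy\le eC_0\Omega r\,F(y_0).$$

So each annulus $r/2<|\zeta-y|\le r$ contributes at most $2eC_0\Omega F(y_0)$. The distances between $1/\Omega$ and $\rho$ need $\lceil\log_2x\rceil$ annuli.

It remains to treat the $N=N_y(1/\Omega)$ nearest zeros. For each of them, the maximum principle gives $G(y)/|y-\zeta|\le\Omega G^*_{2/\Omega}(y)$. Dividing out all $N$ zeros and using the maximum principle again gives $G^*_{2/\Omega}(y)\le(3/9)^NG^*_{10/\Omega}(y)$. Their total contribution at $y$ is therefore at most $\Omega G^*_{10/\Omega}(y)$. By (1) this integrates to at most $C\Omega F(y_0)$, which proves (3).

Finally, multiply (2) by $f_2(y_0-y)$ and integrate over the regular $y$. With $\sigma_0=(f_1\mathbf 1_{\rm irregular})*f_2$, we obtain

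$$F(y_0+s)\ge(1-C\Omega|s|\log x)F(y_0)-\sigma_0(y_0).\qquad\square$$

**Lemma 3.** *Let $\ell\in[n]$, $h\ge1/n$ and $\Delta\ge1$, and let $u\in\mathbb G^m$ satisfy $\|u\|_*^2\le h$. Below, $s$ ranges over $\mathbb G\cap[-\Delta,\Delta]$.*

*(a) Suppose $(X_j)$ is $(3,x)$-smooth, $x\ge2$, and $\Delta^2hx\log^2x\le c\epsilon^2$. Then there is a positive measure $\sigma$ with $\|\sigma\|\le Ce^{-x}$ such that, for all $s$,*

$$\mu_{-\ell}\le e^\epsilon\tau_{su}\mu_{-\ell}+\sigma+\tau_{su}\sigma.$$

*(b) Suppose $(X_j)$ is $(k,\log n)$-smooth for $k=1+\lceil8L/\epsilon\rceil$, and $\Delta^2hL\le c\epsilon^2$. Then $\mu_{-\ell}(\mathcal O)\le e^\epsilon\tau_{su}\mu_{-\ell}(\mathcal O)+e^{-L}$ for all $s$ and $\mathcal O$.*

*Proof.* Assume $u\neq0$. If each index is assigned to one of $k$ blocks at random, every block has the law of $J$.

(a) By averaging, some partition into three blocks has all three block laws within $Ce^{-x}$ of measures that are $K\sqrt{3xh}$-band-limited along $u$. Take two blocks that avoid $\ell$. Let $\mu$ be the convolution of their laws and $\nu$ the convolution of the two approximations.

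Lemma 2 gives $(1-\epsilon/2)\nu\le\tau_{su}\nu+\sigma_0$. Hence $\mu\le e^\epsilon\tau_{su}\mu+\sigma+\tau_{su}\sigma$ with $\sigma=2\sigma_0+2|\mu-\nu|$. Now convolve with the laws of the remaining $X_j$, $j\ne\ell$.

(b) Fix $s$. Let $Z_i$ be the sum over block $i$, and let $H_i$ be the Hellinger distance between the laws of $Z_i$ and $Z_i+su$. Some partition has $\sum_iH_i^2\le Ck^2\Delta^2h$. Discard the block containing $\ell$, and let $Z$ be the sum of the other $Z_i$.

Let $W_i$ be the density of the absolutely continuous part of the law of $Z_i+su$ with respect to that of $Z_i$, evaluated at $Z_i$. Put $V_i=1-\sqrt{W_i}$. Then $V_i\le1$, $\mathbb EV_i=H_i^2/2$ and $\mathbb EV_i^2\le H_i^2$, so $\mathbb Ee^{V_i}\le e^{3H_i^2/2}$.

We have $W_i\ge1-2V_i$. By Markov's inequality, with probability at least $1-e^{-L}$ the average $\overline W$ satisfies

$$\overline W\ge1-\frac{3\sum_iH_i^2+2L}{k-1}\ge1-\frac\epsilon2.$$

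For each $i$, $\Pr[Z+su\in\mathcal O]\ge\mathbb E[W_i\mathbf 1_{Z\in\mathcal O}]$. Averaging over $i$ gives $\Pr[Z+su\in\mathcal O]\ge(1-\epsilon/2)(\Pr[Z\in\mathcal O]-e^{-L})$. Adding the remaining independent terms preserves this. □

### 3.2 From estimation to smoothness

Let $M\in\mathbb G^{m\times n}$. An *estimator* is a partially defined measurable map $\hat\theta:\widehat{\mathbb G}^n\to\widehat{\mathbb G}^m$ with the following property: if it is defined at $z$, then $\hat\theta(z+M^T\theta)=\hat\theta(z)+\theta$ for all $\theta$.

**Lemma 4** (Duality)**.** *Let $y\in\mathbb G^n$ have density $\varphi^2$ with $\varphi\ge0$, and let $\mu$ be the law of $My$. Let $\xi\in\widehat{\mathbb G}^n$ have density $|\hat\varphi|^2$. Given an estimator and $u\in\mathbb G^m$, put $\Gamma=|\langle\hat\theta(\xi),u\rangle|_{\mathbb G}$, with $\Gamma=\infty$ where $\hat\theta$ is undefined. Then:*

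1. *$H^2(\mu,\tau_u\mu)\le4\,\mathbb E\min(\Gamma,2)^2$.*
2. *For every $\Omega>0$, some $\nu$ that is $\Omega$-band-limited along $u$ has $\|\mu-\nu\|\le2\Pr[\Gamma>\Omega/2]^{1/2}$.*

*Proof.* For a function $\Phi$ with $|\Phi|\le1$, let $\varphi_\Phi$ have Fourier transform $\Phi\hat\varphi$. Let $\mu_\Phi$ be the image of $|\varphi_\Phi|^2$ under $M$. By Plancherel,

$$H^2(\mu,\mu_\Phi)\le\|\varphi-\varphi_\Phi\|_2^2=\mathbb E|1-\Phi(\xi)|^2,$$

$$\hat\mu_\Phi(\theta)=\int\Phi(z+M^T\theta)\overline{\Phi(z)}\;\hat\varphi(z+M^T\theta)\overline{\hat\varphi(z)}.$$

For part 1, take $\Phi=e^{i\langle\hat\theta,u\rangle}$, and $\Phi=0$ where $\hat\theta$ is undefined. The second identity gives $\mu_\Phi=\tau_u\mu_{|\Phi|}$. Both $|1-\Phi(\xi)|$ and $1-|\Phi(\xi)|$ are at most $\min(\Gamma,2)$, so the triangle inequality gives the claim.

For part 2, let $\Phi$ be the indicator of $|\langle\hat\theta,u\rangle|_{\mathbb G}\le\Omega/2$. The integrand vanishes when $|\langle\theta,u\rangle|_{\mathbb G}>\Omega$, and $\|\mu-\mu_\Phi\|\le2H(\mu,\mu_\Phi)$. □

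To construct estimators we use two standard inequalities, both with an absolute constant $c$.

**Fact 1** (Matrix Bernstein [Tro12])**.** *Let the pairs $(b_j,y_j)\in\mathbb R^m\times[-1,1]$ be independent, with $|b_j|^2\le\eta$ and $\sum_j\mathbb Eb_jb_j^T\preceq2I$. For $0<\alpha\le1$, the matrix $\sum_jy_jb_jb_j^T$ is within $\alpha$ of its mean in operator norm, except with probability $2me^{-c\alpha^2/\eta}$.*

**Fact 2** ([BLM13, Chapter 5])**.** *Let $s$ be uniform on $\{\pm1\}^n$, and let $s^j$ be $s$ with coordinate $j$ flipped. If $\sum_j(F(s)-F(s^j))^2\le V$ everywhere, then $\Pr[|F-\mathbb EF|>t]\le2e^{-ct^2/V}$.*

We work in the following setting:

$$\begin{gathered}b_j\in\mathbb R^m\text{ and }\xi_j\in\mathbb R\ (j\le n)\text{ are mutually independent, each }\xi_j\text{ is symmetric,}\\ m\le n,\qquad|b_j|^2\le\eta,\qquad\textstyle\sum_j\mathbb Eb_jb_j^T=I.\end{gathered}\tag{4}$$

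**Lemma 5.** *Assume (4). Fix $\beta>0$ and $0<\alpha\le\beta/2$, and let $\eta\le\beta^2/8$. Let $\varrho$ be an even function whose derivative $\psi$ satisfies $|\psi|,|\psi'|,|\psi''|\le1$ and $\mathbb E\psi'(\xi_j)\ge4\beta$. Put $\mathcal L(v)=\sum_j\varrho(\xi_j-\langle v,b_j\rangle)$.*

*There is an event $\mathcal G$, of probability at least $1-Cne^{-c/\eta}$, on which $0\prec\sum_jb_jb_j^T\preceq2I$ and $\mathcal L$ has a critical point $\hat v$ with $\mathcal L(\hat v)\le\mathcal L(0)$ and $\max_j|\langle\hat v,b_j\rangle|\le\alpha$. Moreover, for all $w\in\mathbb R^m$ and $t>0$,*

$$\Pr\big[\mathcal G,\ |\langle\hat v,w\rangle|>t|w|\big]\le2e^{-ct^2}.\tag{5}$$

*Proof.* Write $\xi_j=s_jy_j$ with $y_j=|\xi_j|$ and independent uniform signs $s_j$. By Fact 1, except with probability $4me^{-c/\eta}$,

$$\sum_jb_jb_j^T\preceq2I\qquad\text{and}\qquad\sum_j\psi'(y_j)b_jb_j^T\succeq2\beta I.$$

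Condition on such $b_j,y_j$.

We first replace $\mathcal L$ by a strongly convex function. Let $\Lambda$ be the odd function with $\Lambda(t)=\max(0,\min(t,\beta-t))$ for $t\ge0$. Define

$$\Psi_j(s_j,\phi)=\psi(s_jy_j)-\int_0^\phi\psi'(s_jy_j-\Lambda(t))\,dt,\qquad F_s(v)=\sum_j\Psi_j(s_j,\langle v,b_j\rangle)\,b_j.$$

The function $-\partial_\phi\Psi_j$ is 1-Lipschitz and lies within $\beta/2$ of $\psi'(y_j)$. So $-F_s$ is the gradient of a function with Hessian at least $\beta I$, and $F_s$ has a unique zero $\hat v(s)$. Since $F_{-s}(-v)=-F_s(v)$, the map $\hat v$ is odd and has mean zero.

Next we bound the effect of flipping a sign. Put $\Delta_j=\hat v(s^j)-\hat v(s)$. Because $|\Psi_j+\psi'(y_j)\phi|\le1+\beta^2/4\le2$, we have $F_s(\hat v(s^j))=c_jb_j$ with $|c_j|\le4$. Strong convexity gives $|\Delta_j|\le4\sqrt\eta/\beta$.

Let $Q\succeq\beta I$ be the Hessian at $\hat v(s)$. Taylor expansion there gives

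$$c_jb_j=-Q\Delta_j+\sum_ie_{ij}b_i,\qquad|e_{ij}|\le\tfrac12\langle b_i,\Delta_j\rangle^2.$$

Let $\Delta$ be the matrix with columns $\Delta_j$. The matrix $(|e_{ij}|)$ has column sums at most $16\eta/\beta^2$ and row sums at most $\eta\|\Delta\|^2/2$. By Schur's test, $\|(e_{ij})\|\le\sqrt8\,\eta\|\Delta\|/\beta$. Therefore

$$\|\Delta\|\le\frac{\sqrt2}\beta\Big(4+\frac{\sqrt8\,\eta\|\Delta\|}\beta\Big)\le\frac{4\sqrt2}\beta+\frac{\|\Delta\|}2,$$

and $\|\Delta\|\le12/\beta$ for every $s$. Fact 2, applied to $\langle\hat v,w\rangle$, gives the tail bound in (5).

Taking $w=b_j$ shows that $\max_j|\langle\hat v,b_j\rangle|\le\alpha$, except with probability $2ne^{-c/\eta}$. In that case $\nabla\mathcal L=-F_s$ on the segment from $0$ to $\hat v$. Hence $\hat v$ is critical and $\mathcal L(\hat v)\le\mathcal L(0)$. □

## 4 Integer queries

### 4.1 Sums of functions of database entries

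Let $g_j:\mathcal D\to\mathbb Z^m\cap[-B,B]^m$ be arbitrary measurable functions. Put $X_j=g_j(t_j)$ and $f(T)=\sum_jX_j$. Assume that the covariance matrix $\Sigma$ of $f(T)$ is invertible, and define

$$\|\theta\|_\Sigma^2=\theta^T\Sigma\theta,\qquad\|u\|_*^2=u^T\Sigma^{-1}u,\qquad h=\max_{j,a,a'}\|g_j(a)-g_j(a')\|_*^2.$$

Taking the trace of $\Sigma^{-1}\Sigma$ shows that $m\le nh/2$.

Small leverage is not enough for discrete data. On fair bits, the query $t_1+2(t_2+\dots+t_n)$ has $h=O(1/n)$, yet its parity reveals $t_1$. To exclude such periodicity, let $X_j'$ be an independent copy of $X_j$ and put

$$\mathcal E(\theta)=\sum_j\big(1-|\mathbb Ee^{i\langle\theta,X_j\rangle}|^2\big)=\sum_j\mathbb E\big(1-\cos\langle\theta,X_j'-X_j\rangle\big).$$

The function $\sqrt{\mathcal E}$ is even, subadditive and $2\pi\mathbb Z^m$-periodic. It always satisfies $\mathcal E(\theta)\le\operatorname{dist}_\Sigma(\theta,2\pi\mathbb Z^m)^2$. We ask for a partial converse.

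**Definition 4** (Aperiodicity)**.** *The query $f$ is $(\kappa,D)$-aperiodic if, for all $\theta\in\mathbb R^m$,*

$$\mathcal E(\theta)\ge\min\{\kappa\operatorname{dist}_\Sigma(\theta,2\pi\mathbb Z^m)^2,\ D\}.$$

**Theorem 1** (Integer queries)**.** *Fix $\kappa\in(0,1]$. A $(\kappa,D)$-aperiodic query is $(\epsilon,\delta)$-NP in each of the following cases:*

*(a) $h\le c\epsilon^2/(L\log^2L)$ and $D\ge C(m\log(nB)+L)$.*

*(b) $h\le c\epsilon^2/L$, $\epsilon\le1/\log n$ and $D\ge C(L/\epsilon)\,m\log(nB)$.*

Our estimator will minimize a periodic loss, so we must show that the critical point of Lemma 5 is the global minimum. This needs two more standard facts.

**Fact 3** (Symmetrization [VW96, Lemma 2.3.7])**.** *Let $Z_j(v)$ be independent continuous processes with $\operatorname{Var}\sum_jZ_j(v)\le\alpha^2/8$ for every $v$. With independent uniform signs $s_j$,*

$$\Pr\Big[\sup_v\Big|\sum_j(Z_j-\mathbb EZ_j)\Big|>\alpha\Big]\le4\Pr\Big[\sup_v\Big|\sum_js_jZ_j\Big|>\alpha/4\Big].$$

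**Fact 4** (Dual Sudakov inequality [LT91, Section 3.3])**.** *If $|b_j|^2\le\eta$ for $j\le n$, the Euclidean ball of radius $t$ contains a $\beta$-net for the seminorm $\max_j|\langle v,b_j\rangle|$ of size at most $2\exp(Ct^2\eta\log(2n)/\beta^2)$. Here $C$ is absolute.*

Put $q(r,\phi)=\cos r-\cos(r-\phi)+\phi\sin r$. By Taylor's theorem,

$$|q|\le\min(2|\phi|,\phi^2/2),\qquad|\partial_rq|\le\phi^2/2,\qquad|\partial_\phi q-\phi\cos r|\le\phi^2/2.\tag{6}$$

**Lemma 6.** *Assume (4), fix $\alpha\in(0,1]$, and let $\eta\log n\le c$. Put $q_j(v)=q(\xi_j,\langle v,b_j\rangle)$. Except with probability $Cne^{-c/\eta}$,*

$$\Big|\sum_j(q_j(v)-\mathbb Eq_j(v))\Big|\le\alpha|v|^2\qquad\text{for all }v\in\mathbb R^m.$$

*Proof.* The variance of $\sum_jq_j(v)/|v|^2$ is at most $\eta/4$. By Fact 3, it suffices to bound $U(v)=\sum_js_jq_j(v)$ by $\alpha|v|^2/4$, where the $s_j$ are fresh signs. Put $\beta=\alpha/64$.

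By Fact 1 we may condition on $b_j,\xi_j$ with $\sum_jb_jb_j^T\preceq2I$. By Fact 1 again, $\|\sum_js_j\cos\xi_j\,b_jb_j^T\|\le\beta$ except with probability $2me^{-c/\eta}$.

On this event, suppose $|v|,|v'|\le t$ and $\max_j|\langle v-v',b_j\rangle|\le\beta$. Separate the quadratic term $\frac12\phi^2\cos r$ from $q$ and use the last bound in (6). This gives

$$|U(v)-U(v')|\le\beta t^2+\frac\beta2\sum_j\big(\langle v,b_j\rangle^2+\langle v',b_j\rangle^2\big)\le3\beta t^2.\tag{7}$$

For $|v|\le t_0:=\beta/\sqrt\eta$, apply (7) with $v'=0$ and $t=|v|$.

For $t=2^it_0$ with $i\ge1$, take the net of Fact 4. At a net point $\sum_jq_j^2\le8t^2$, so Hoeffding's inequality gives $\Pr[|U|>\beta t^2]\le2e^{-\beta^2t^2/16}$. Since $\eta\log n\le c$, a union bound over all the nets costs at most

$$\sum_{i\ge1}4e^{-\beta^24^it_0^2/32}\le Ce^{-c/\eta}.$$

Outside this event, (7) gives $|U(v)|\le4\beta t^2\le16\beta|v|^2$ whenever $t/2<|v|\le t$. □

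*Proof of Theorem 1.* We show that, with $K$ depending only on $\kappa$, the family $(X_j)$ is $(k,x)$-smooth whenever

$$x\ge\log n,\qquad khx\le c,\qquad D\ge Ck(m\log(nB)+x).\tag{8}$$

The theorem then follows from Lemma 3 with $u=g_\ell(a')-g_\ell(a)$ and $s=\Delta=1$. In case (a) take $k=3$ and $x=2L$, noting that $n\ge1/h$ is large. In case (b), the hypothesis $\epsilon\le1/\log n$ makes $kh\log n$ small.

*Step 1: the dual problem.* Put $d_j=\mathbf 1_{j\in J}(X_j'-X_j)$. With independent fair bits $y_j$, the sum $\sum_{j\in J}X_j+\sum_jy_jd_j$ has law $\mu_J$. Conditionally on $J$ and all $X_j,X_j'$, we apply Lemma 4 to $y$ and the matrix with columns $d_j$.

The dual variables $\xi_j$ are independent, with Lebesgue density $(1+\cos z)/2\pi$ on $[-\pi,\pi]$. In particular $\mathbb E\cos\xi_j=1/2$. Let $\hat\theta(z)$ be the minimizer of $-\sum_j\cos(z_j-\langle\theta,d_j\rangle)$ modulo $2\pi\mathbb Z^m$, when it is unique. This is an estimator.

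Change variables by $v=(2\Sigma/k)^{1/2}\theta$ and $b_j=(2\Sigma/k)^{-1/2}d_j$. Then (4) holds with $\eta=kh$. Apply Lemmas 5 and 6 with $\varrho=-\cos$, $\beta=1/8$ and $\alpha=\kappa/16$. We regard $\mathcal L$ as a function of $\theta$, and let $\theta^*$ correspond to $\hat v$. Direct calculation gives

$$\mathbb E[\mathcal L(\theta)-\mathcal L(0)]=\sum_j\mathbb Eq_j(v)=\mathcal E(\theta)/2k.\tag{9}$$

*Step 2: distant points.* The $j$-th term of $\mathcal L(\theta)-\mathcal L(0)$ is at most $2$ in absolute value, and its square is at most $2(1-\cos\langle\theta,d_j\rangle)$. So the variance of the sum is at most $2\mathcal E(\theta)/k$. By Bernstein's inequality,

$$\Pr[\mathcal L(\theta)-\mathcal L(0)\le\mathcal E(\theta)/4k]\le e^{-c\mathcal E(\theta)/k}.$$

The function $\mathcal L$ is $2nmB$-Lipschitz for the sup norm. On the torus, the set $\{\mathcal E\ge D/4\}$ contains a $1/(2nmB)$-net of size at most $(CnmB)^m$. Hence, except with probability $(CnmB)^me^{-cD/k}$, every $\theta$ in this set has

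$$\mathcal L(\theta)-\mathcal L(0)\ge D/16k-1>0.$$

By (8), this conclusion and those of Lemmas 5 and 6 hold together with probability at least $1-e^{-2x}$. Assume that they do.

*Step 3: uniqueness.* Suppose $\mathcal L(\theta')\le\mathcal L(\theta^*)$. Both values are at most $\mathcal L(0)$, so both points have $\mathcal E<D/4$. Let $\theta$ be the $\|\cdot\|_\Sigma$-shortest representative of $\theta'-\theta^*$ modulo $2\pi\mathbb Z^m$. Then $\mathcal E(\theta)<D$, so aperiodicity gives $\mathcal E(\theta)/2k\ge\kappa|v|^2/4$.

Since $\theta^*$ is critical, (6), Lemma 6 and (9) give

$$\mathcal L(\theta')-\mathcal L(\theta^*)=\sum_jq\big(\xi_j-\langle\hat v,b_j\rangle,\langle v,b_j\rangle\big)\ge\sum_jq_j(v)-\alpha|v|^2\ge\Big(\frac\kappa4-2\alpha\Big)|v|^2.$$

Thus $v=0$, which proves $\hat\theta(\xi)=\theta^*$.

*Step 4: smoothness.* By (5), the error $\Gamma$ of Lemma 4 satisfies, for all $t>0$,

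$$\Pr\big[\Gamma>t\sqrt k\,\|u\|_*\big]\le2e^{-ct^2}+e^{-2x}.\tag{10}$$

Average both parts of Lemma 4 over the conditioning. Integrating (10) gives the first inequality of Definition 3. Taking $t=C\sqrt x$ and using concavity of the square root gives the second. □

### 4.2 Boolean databases and auxiliary information

In both applications the number $m\ge1$ of queries satisfies

$$m\le\frac{c\,\epsilon^2n}{L\log^2L},\qquad\text{or}\qquad m\le\frac{c\,\epsilon^2n}L\ \text{ and }\ \epsilon\le\frac1{\log n}.\tag{11}$$

If $B=1$, $h=O(m/n)$ and $D=\Omega(n)$, then (11) with a small enough $c$ implies the hypotheses of Theorem 1.

**Corollary 1** (Subset counts)**.** *Fix $p\in(0,1/2]$. Let the entries be independent bits with means in $[p,1-p]$, and assume (11). All but a $Ce^{-cn}$ fraction of the matrices $A\in\{0,1\}^{m\times n}$ have the following property. For every set of at most $n/40$ leaked indices, the query $AT$ is both $(\epsilon,\delta)$-NP and uniformly $(\epsilon,\delta)$-NP for all other entries.*

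The matrix is public, and the leaked set may depend on it.

*Proof.* Add the total count as query $0$, which can only help the adversary. Let $A_j$ be column $j$ of $A$, and put $\sigma_j=(1,2A_j-\mathbf 1)\in\{\pm1\}^{m+1}$. Then $\langle\theta,(1,A_j)\rangle=\langle y,\sigma_j\rangle$, where $y_0=\theta_0+\frac12\sum_{i\ge1}\theta_i$ and $y_i=\theta_i/2$.

Every $\theta$ has a representative modulo $2\pi\mathbb Z^{m+1}$ whose $y$ lies in the box $[-\pi,\pi]\times[-\pi/2,\pi/2]^m$. For such $y$ and a uniformly random $A$,

$$\mathbb E\cos\langle y,\sigma_j\rangle=\prod_{i=0}^m\cos y_i\le e^{-|y|^2/2}.$$

Note that $1-e^{-1/8}>0.11$. Apply Hoeffding's inequality on a net of size $(Cm)^{m+1}$. Except with probability $Ce^{-cn}$, every $y$ in the box with $|y|\ge1/2$ has $\sum_j(1-\cos\langle y,\sigma_j\rangle)\ge n/10$. Removing any $n/40$ terms leaves at least $n/20$.

For $0<|y|<1/2$, choose an integer $N$ with $1/2\le|Ny|\le1$ and use $1-\cos Nt\le N^2(1-\cos t)$. It follows that the unleaked entries satisfy $\mathcal E(\theta)\ge cn\min(1,|y|^2)$ throughout the box.

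The usual net bound for the norm of a random sign matrix gives $\|\theta\|_\Sigma^2\le\sum_j\langle y,\sigma_j\rangle^2\le Cn|y|^2$ for all $y$, except with probability $Ce^{-cn}$. So the query is $(c,cn)$-aperiodic.

Also $\|\theta\|_\Sigma^2\ge\mathcal E(\theta)\ge cn|y|^2$ for small $y$, and hence $\|\theta\|_\Sigma^2\ge cn|y|^2$ for all $y$. Since $|\sigma_j|^2=m+1$, we get $h\le Cm/n$, and Theorem 1 applies.

For the uniform version, apply this with $\epsilon/2$ and $\delta\epsilon/(240n)$, and use the remark after Lemma 1. As (11) forces $\epsilon\ge1/n$, this changes $L$ only by a constant factor. □

### 4.3 Marginal tables

**Corollary 2** (Marginals)**.** *Fix an integer $w\ge1$ and $p\in(0,1/2]$. Let the records be i.i.d. in $\{0,1\}^d$, with independent attributes whose means $p_i$ lie in $[p,1-p]$. If $m=\sum_{i=1}^w\binom di$ satisfies (11), then the exact release of all marginal tables of order at most $w$ is $(\epsilon,\delta)$-NP.*

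*Proof.* The tables are determined by the sums of the monomials $t^S=\prod_{i\in S}t_i$ with $1\le|S|\le w$, where $t$ now denotes one record. The centered span of these monomials has the bounded orthonormal basis $\prod_{i\in S}(t_i-p_i)/\sqrt{p_i(1-p_i)}$. Hence $h\le Cm/n$.

For $P=\sum_S\theta_St^S$ put $e(P)=1-|\mathbb Ee^{iP}|^2$, so that $\mathcal E(\theta)=n\,e(P)$. We prove the following by induction on the degree $w$: if $e(P)\le c$, then after changing coefficients by multiples of $2\pi$ we have $\operatorname{Var}P\le Ce(P)$. This gives $(c,cn)$-aperiodicity. The case $w=0$ is trivial.

*Multilinear forms.* Let $y=t-t'$ for an independent copy $t'$. For an array $\theta$, let $N(\theta)$ be the sum of $|\cdot|_{\mathbb Z}^2$ over its entries.

For a vector $\theta$, put $W=|\sum_i\theta_iy_i|_{\mathbb Z}^2$. Since $\mathbb E\cos\sum_i\theta_iy_i\le e^{-cN(\theta)}$, we have $\mathbb EW\ge c\min(1,N(\theta))$. Taking $\theta_i\in[-\pi,\pi]$ and computing a fourth moment gives $\mathbb EW^2\le C\min(1,N(\theta))^2$.

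Now let $\theta$ be the array of a multilinear form in $w$ disjoint classes of variables. Substituting the $y_i$ of one class produces an array $\theta'$, and $N(\theta')$ is a sum of variables of the type $W$. Thus

$$\mathbb EN(\theta')\ge c\min(1,N(\theta))\qquad\text{and}\qquad\|N(\theta')\|_{L^2}\le C\,\mathbb EN(\theta').$$

The Paley–Zygmund inequality yields $\mathbb E\min(1,N(\theta'))\ge c\min(1,N(\theta))$. Repeating this for each class gives

$$\mathbb E\Big|\sum_S\theta_Sy^S\Big|_{\mathbb Z}^2\ge c\min(1,N(\theta)).\tag{12}$$

*The induction step.* Put $N_w=\sum_{|S|=w}|\theta_S|_{\mathbb Z}^2$. By averaging, the attributes can be split into $w$ classes so that the sets meeting every class carry at least a $w!/w^w$ fraction of $N_w$.

Take the alternating sum of $P$ over the $2^w$ records that use $t$ or $t'$ on each class. It equals $\sum\theta_Sy^S$ over exactly those sets. Each such record has the law of $t$ and the signs sum to zero, so we may subtract an independent copy of $P(t)$ from each term. The left side of (12) is therefore at most $Ce(P)$. For small $e(P)$ we conclude that $N_w\le Ce(P)$.

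Reduce the top coefficients to $[-\pi,\pi]$ and put $P_w=\sum_{|S|=w}\theta_S\prod_{i\in S}(t_i-p_i)$. Then $e(P_w)\le\operatorname{Var}P_w\le N_w$. The polynomial $P-P_w$ has degree below $w$, and $e(P-P_w)\le2e(P)+2e(P_w)\le Ce(P)$. Applying the induction hypothesis to it completes the proof. □

For two-way tables, $d^2(\log d)^{1+o(1)}$ records therefore suffice for constant $\epsilon$ and negligible $\delta$.

## 5 Real queries

### 5.1 Linear queries on non-Gaussian data

Let $A$ be a real $m\times n$ matrix of rank $m$, with columns $A_j$. In this section

$$\Sigma=AA^T,\qquad\|u\|_*^2=u^T\Sigma^{-1}u,\qquad h=\max_j\|A_j\|_*^2\ge m/n.$$

**Definition 5** ($\gamma$-spread)**.** *A real random variable is $\gamma$-spread if the density $p$ of its absolutely continuous part satisfies $\int_I\min(p,1)\ge\gamma$ for some interval $I$ of length $1$.*

Every law with a nonzero absolutely continuous part is $\gamma$-spread for some $\gamma>0$. Some assumption on the data is needed, because on bits the single query $\sum_j(1+2^{-j})t_j$ reveals everything.

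**Theorem 2** (Real queries)**.** *Fix $\gamma\in(0,1]$, and let the entries be independent and $\gamma$-spread.*

*(a) Let $\Delta\ge1$. The query $AT$ satisfies Definition 1 for all values with $|a-a'|\le\Delta$, provided that*

$$\Delta^2h\le\frac{c\epsilon^2}{L\log^2L},\qquad\text{or}\qquad\Delta^2h\le\frac{c\epsilon^2}L\ \text{ and }\ \epsilon\le\frac1{\log n}.$$

*(b) Let $0<r\le1\le R$. Suppose also that each entry has a density $p_j$ with $\int\sup_{|s|\le r}p_j(y+s)\,dy\le1+1/n$. Put $L=\log(nR/(r\delta))$. If $R^2h\le c\epsilon^2/(L\log^2L)$, then $AT$ is uniformly $(\epsilon,\delta')$-NP, where*

$$\delta'=\delta+\max_j\Pr[|t_j|>R]+\sum_j\Pr[|t_j|>RL/\epsilon].$$

*Proof.* (a) By Lemma 3 with $u=A_\ell$, it suffices to show that the family $X_j=t_jA_j$ is $(k,x)$-smooth when $x\ge\log n$ and $khx\le c$.

With probability $\gamma$, the entry $t_j$ is drawn from a density $\varphi_j^2\le1/\gamma$ supported on a unit interval. Let $J'\subseteq J$ be the indices at which this happens, and condition on $J'$ and on all entries outside it. Apply Lemma 4 to the product density $\prod_j\varphi_j^2$ and the columns $d_j=\mathbf 1_{j\in J'}A_j$.

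The dual variables $\xi_j$ are independent and symmetric. Since $\int\varphi_j\ge\sqrt\gamma$, we have $|\hat\varphi_j(z)|\ge\sqrt\gamma\cos\frac12$ for $|z|\le1$. Taking $\varrho=\log\cosh$, we obtain

$$\mathbb E\varrho''(\xi_j)\ge\frac{\gamma\cos^2(1/2)}{\pi\cosh^21}\ge\frac\gamma{10}.$$

Let $\hat\theta(z)$ be the minimizer of $\sum_j\varrho(z_j-\langle\theta,d_j\rangle)$, when it is unique. The vectors $b_j=(\gamma\Sigma/k)^{-1/2}d_j$ satisfy (4) with $\eta=kh/\gamma$.

Apply Lemma 5 with $\beta=\gamma/40$ and $\alpha=\beta/2$. On $\mathcal G$ the loss is strictly convex, so its critical point is the unique minimizer. Hence (10) holds, and smoothness follows as before.

(b) By Fact 1, the columns can be split into two sets, each with Gram matrix at least $\Sigma/4$. Fix $\ell$ and put $u=A_\ell$. Let $\mu'$ be the law of the sum over the set that does not contain $\ell$.

Apply Lemma 3(a) to the set containing $\ell$, padded with zero columns, using $\epsilon/2$, $x=5L$ and $\Delta=2R$. For $|a-a'|\le2R$ this gives

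$$P_a\le e^{\epsilon/2}P_{a'}+\sigma*(\tau_{au}\mu'+\tau_{a'u}\mu'),\qquad\|\sigma\|\le Ce^{-5L}.\tag{13}$$

We can write $u=\sum_jw_jA_j$ using only the set that does not contain $\ell$, with $|w|^2\le4h\le1$. For $|s|\le r$, the measure $\tau_{su}\mu'$ is the image of the density $\prod_jp_j(y_j-sw_j)$. All these measures lie below one measure of mass at most $(1+1/n)^n\le e$.

Covering $[-R,R]$ by intervals of radius $r$, we bound the error terms in (13), for all $|a|,|a'|\le R$, by one measure of mass at most $C(R/r)e^{-5L}$. Lemma 1 now gives a set $S^{(\ell)}$ off which $P_a\le e^\epsilon P_{a'}$. Since $1/\epsilon\le n$, it also gives $P_0(S^{(\ell)})\le Ce^{-4L}$.

Applying (13) $\lceil L/\epsilon\rceil$ times shows that $P_a(S^{(\ell)})\le Ce^{-2L}\le\delta/n$ for all $|a|\le RL/\epsilon$. Take $S_1=\bigcup_\ell S^{(\ell)}$ and $S_2=\{|a|>R\}$. □

Part (b) improves the real-query theorems of [BBGLT11] under their own definition.

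*Many queries.* Suppose the coefficients are bounded and $AA^T\succeq cnI$, which is the eigenvalue bound used in the proof of their Theorem 10. Then $h=O(m/n)$. Let the entries have uniformly sub-Gaussian tails and densities of uniformly bounded variation. Take $r=c/n$, $\delta=\exp(-\log^{1.4}n)$ and $R=C\log^{0.7}n$. Then $n/\log^3n$ queries are uniformly $(\epsilon,\mathrm{negl}(n))$-NP for every constant $\epsilon$, compared with $n^{1/5}$ queries on Gaussian data.

*One sum.* In their Theorem 7, regard $g_j(t_j)$ as the entry, so that $h=1/n$. A bounded derivative and a bounded third moment give $p_j(y)\le C(1+|y|)^{-3/2}$. Splitting the integral at $|y|=n^3$ shows that $r=n^{-5}$ is admissible for large $n$. With $R=n^{1/6}$ and $\delta=n^{-1/2}$, we obtain $\delta'=O(n^{-1/2})$ and

$$\epsilon=O\big(n^{-1/3}\sqrt{\log n}\,\log\log n\big),$$

compared with $O(n^{-1/6}\log n)$.

Restricting to the unleaked columns gives the corresponding improvements of their Theorems 8 and 11.

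### 5.2 A lower bound

**Theorem 3.** *Let $n$ be sufficiently large, let the entries be independent with values in $[0,1]$, and let $A$ be any real $m\times n$ matrix of rank $m\ge1$. If $AT$ satisfies Definition 1 for the values $0$ and $1$, with $\delta\le1/n$, then*

$$\frac mn\le h\le\frac{144\,\epsilon^2}{\log(1/\delta)}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $A$, and choose $\ell$ with $\Pi_{\ell\ell}=h$. The answers determine $(\Pi T)_\ell/h=t_\ell+Z$, where $Z=\sum_{j\ne\ell}w_jt_j$ and $|w|^2\le1/h$. Privacy implies

$$\Pr[Z\ge y]\le e^\epsilon\Pr[Z\ge y+1]+\delta\qquad\text{for all }y.$$

Put $\lambda=\log(1/\delta)$ and $N=\lceil2\sqrt{\lambda/h}\rceil$. By Hoeffding's inequality, each tail of $Z$ at distance $N/2$ from its mean has probability at most $\delta$. Iterating $N$ times from $y=\mathbb EZ-N/2$ gives $\frac12\le e^{N\epsilon}(N+1)\delta$.

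Since $1/h\le n\le1/\delta$, we have $N+1\le4\sqrt{\lambda/\delta}$. Therefore $e^{N\epsilon}\ge e^{\lambda/2}/(8\sqrt\lambda)\ge e^{\lambda/4}$. The result follows from $N\le3\sqrt{\lambda/h}$. □

The matrices in Corollary 1 have full rank. So for fair bits, $\epsilon\le1/\log n$ and $\delta\le1/n$, the largest number of linearly independent linear queries that can be answered exactly is $\Theta(\epsilon^2n/\log(1/\delta))$, once this quantity exceeds a sufficiently large constant.

## 6 Related Works

**Comparison to noiseless privacy.** Bassily *et al.* [BGKS13] develop the definitions and analyze sums and histograms. Grining and Klonowski [GK16] treat a single sum, including locally dependent data. Their general bound for independent data has $\delta$ of order at least $n^{-1/2}$. Desfontaines *et al.* [DMKB19] and Breutigam and Reischuk [BR25] analyze counting queries, and [BR26] studies parallel composition. In our setting every query may use the whole database.

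For Gaussian entries, the role of leverage can be read off the density. For bits, the elementary bound $\sum_\ell I(t_\ell;AT)\le m\log(n+1)$ on mutual information protects an *average* entry under $o(n/\log n)$ subset counts. It gives neither a guarantee for each entry nor a negligible $\delta$.

**Comparison to limit theorems.** Discrete normal approximation in total variation [BLX16] has an error of order $n^{-1/2}\log n$ times a power of $m$, and this error would enter $\delta$. The local limit theorem of Franks and Saks [FS18] needs $n$ to be a higher power of $m$.

The closest result on discrete data is that of Aggarwal and Regev [AR13, Theorem 5.1]. They show that $AT$ is close to a discrete Gaussian for random integer matrices with $n\ge Cm\log m$. Their entries must themselves be discrete Gaussians, of width larger than $m$. Ours may be single bits.

**Origins of the techniques.** The passage from decoding to a dual distribution in Lemma 4 follows the idea of Regev's quantum reduction [Reg05]; see also [CT23]. Definition 4 is a relative of the least common denominator condition of Rudelson and Vershynin [RV08]. Extracting fair bits from a sum is the Bernoulli part method [McD79].

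Step 2 of Lemma 2 is Landau's classical factorization argument [Tit86, Section 3.9]. Lei, Bickel and El Karoui [LBE16] study single coordinates of high-dimensional regression estimates, which is also the subject of Lemma 5. Theorem 3 uses a linear tracing statistic in the spirit of [DSSUV15].
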